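# Intervention Generalization under Feedback: Linearly Many Adaptive Experiments Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A laboratory with $d$ binary interventions faces $2^d$ regimes and can measure only a few. Factor graph models predict the rest by assuming that the distribution factorizes over interventions, but the steady state of a feedback system need not factorize at all. We show that it is enough for the *dynamics* to be modular. Consider a fully observed diffusion in $d$ variables, in which intervention $j$ replaces the drift and noise of variable $j$ by unknown functions of the whole state. For every such system with real-analytic coefficients, at most $5d$ adaptively chosen stationary distributions determine all $2^d$, and the data certify when to stop. We assume no graph, parametric form, reversibility or genericity, and the dynamics need not be identifiable. Some systems require $4d-1$ experiments. Without adaptivity, or without analyticity, exact identification can require exponentially many. We also show that a factor model which holds in low-order experiments must hold in all regimes, and we give finite-sample guarantees.

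## 1 Introduction

Many experiments perturb a system, let it settle, and record a snapshot of its state. In cell biology the measurement often destroys the cell, so no trajectory is ever seen. The perturbations can be combined in exponentially many ways, and we would like to predict the combinations that were never run.

Bravo-Hermsdorff et al. [1] call this problem *intervention generalization*. Their motivating process is a feedback loop observed at a single time. Their interventional factor model (IFM) postulates

$$p(x;\sigma)\propto\prod_k f_k(x_{S_k};\sigma_{F_k}), \tag{1}$$

where $\sigma$ is the vector of intervention variables. If each factor contains one binary intervention, then $d+1$ experiments determine all others by products and ratios.

Eq. (1) holds for noisy gradient descent on a modular energy. General feedback is not a gradient flow, and then Eq. (1) can fail completely. We give a linear network with local connections and single-variable interventions for which every valid IFM has a factor containing all $d$ interventions. Stationary diffusions [2] model such systems directly. Their existing theory aims to recover the dynamics, and needs a known graph, a parametric form or generic parameters (Section 5). Lorch et al. [2] observed that these models generalize in practice, and suggested that a notion weaker than parameter identifiability may be appropriate.

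We identify the unseen distributions without recovering the dynamics. At each point of the state space, stationarity is one linear equation in a short list of unknown numbers. The list is the same for all regimes, so only a few regimes can supply independent equations. Moreover, the data already collected reveal which regimes would supply a new one.

We make four contributions. (1) We prove that a number of adaptive experiments linear in the number of unknown mechanisms identifies every regime of every analytic system (Theorem 3.1). (2) We give a nearly matching lower bound, and exponential lower bounds without adaptivity, analyticity or full observation (Theorem 3.2). (3) We show that low-order experiments suffice to verify an IFM on all regimes (Theorem 3.3). (4) We give finite-sample guarantees that need no identifiability condition (Theorems 4.1 and 4.2).

## 2 Problem Statement

**Data assumptions.** The state $X$ takes values in $\mathcal X$, either a connected open subset of $\mathbb R^m$ or the torus $\mathbb T^m=\mathbb R^m/\mathbb Z^m$. A regime $\sigma=(\sigma_1,\dots,\sigma_d)$ belongs to a finite set $\Sigma$, and $\sigma_i=0$ means that intervention $i$ is off. Under $\sigma$, the state follows the diffusion $dX=b\,dt+\sqrt{2a}\,dW$, with generator

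$$L_\sigma u=\sum_{i,j}a_{ij}(x;\sigma)\,\partial_i\partial_j u+\sum_i b_i(x;\sigma)\,\partial_i u .$$

The coefficients are smooth, $a$ is positive definite, and the process is positive recurrent. An experiment reveals the stationary density $p_\sigma$ or, in Section 4, independent samples from it.

**Background and notation.** We write $L_\sigma^*$ for the formal adjoint, so that $L^*_\sigma p_\sigma=0$ is the Fokker–Planck equation. We use two classical facts.

- **(F1)** The density $p_\sigma$ is smooth and positive. Every positive $C^2$ solution of $L_\sigma^*q=0$ is a constant multiple of it. (See [3, Ch. 4]; on the torus this is the maximum principle.)
- **(F2)** If $a$ and $b$ are real-analytic in $x$, so is $p_\sigma$ [4].

**Problem statement.** We are given a *structure*, that is, a decomposition

$$L_\sigma=L^0_\sigma+\sum_{k=1}^{l}\phi_k(\sigma)\,c_k(x)\,\partial^{\alpha_k}. \tag{2}$$

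The operator $L^0_\sigma$ (possibly zero), the functions $\phi_k:\Sigma\to\mathbb R$ and the multi-indices $\alpha_k$ of order one or two are known. The *mechanisms* $c_k$ are unknown smooth functions of the whole state. Taking the $\phi_k$ to be indicators of values of subvectors $\sigma_F$ gives a factor graph for the generator.

A *model* is a choice of mechanisms that meets the data assumptions in every regime. It is *analytic* if $a$ and $b$ are real-analytic in $x$, as for polynomial, logistic or $\tanh$-network mechanisms.

The main example is the *single-target* structure. Here $\Sigma\subseteq\{0,1\}^d$, $d\le m$, and

$$dX_j=b_j(X;\sigma_j)\,dt+\sqrt{2a_j(X;\sigma_j)}\,dW_j ,\qquad j=1,\dots,m, \tag{3}$$

with $\sigma_j=0$ for $j>d$. All the functions in Eq. (3) are unknown, both before and after intervention.

A set $\Sigma_{\rm train}$ *identifies* $\sigma^\star$ if every model that has the true densities on $\Sigma_{\rm train}$ also has the true density at $\sigma^\star$. Competing models need not be analytic. The expected outcome $\mu(\sigma^\star)=\mathbb E[f_y(X);\sigma^\star]$ is then identified for any integrable $f_y$.

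**Scope and limitations.** Unlike [1], we require that the measured state is Markov and has reached stationarity. Unknown correlations between the noises are allowed in Eq. (2), but hidden dynamical variables are not. Our bounds count experiments and samples. Choosing the next experiment may require a search over $\Sigma$, and we do not claim that this search is computationally efficient.

## 3 Modular Generators: Identification

**Identification: preliminaries.** Take Eq. (3) with $m=d$ and known noise. Suppose a competing model has drift $b+h$. It has the true density in regime $\sigma$ exactly when

$$\sum_j\partial_jh_j(x;\sigma_j)+\sum_j h_j(x;\sigma_j)\,\partial_j\log p_\sigma(x)=0\quad\text{for all }x.$$

Fix $x$. The first sum is an affine function of $\sigma$, with $d+1$ coefficients. The second involves the $2d$ numbers $h_j(x;0)$ and $h_j(x;1)$. So the $2^d$ regimes give linear equations in only $3d+1$ unknowns. A competitor that satisfies a spanning subset of these equations satisfies all of them, even when $h\ne0$.

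Two difficulties remain. The spanning subset could depend on $x$, and it depends on densities that we have not measured. The next theorem resolves both.

### 3.1 Rank Formulation

**Definitions.** For a multi-index $\beta$, let $V_\beta$ be the span of the functions $\phi_k$ with $\alpha_k\ge\beta$ coordinatewise. Set

$$D:=\sum_\beta\dim V_\beta\le 4l .$$

Fix a basis of each $V_\beta$. The *feature vector* $v_\sigma(x)\in\mathbb R^D$ has entries $\psi(\sigma)\,\partial^\beta p_\sigma(x)$, one for each $\beta$ and each basis element $\psi$ of $V_\beta$. We say that $\Sigma_{\rm train}$ *spans* $\sigma^\star$ if

$$v_{\sigma^\star}(x)\in\operatorname{span}\{v_\sigma(x):\sigma\in\Sigma_{\rm train}\}\quad\text{for almost every }x .$$

The *adaptive design* starts from $\Sigma_{\rm train}=\emptyset$ and repeats three steps.

1. Take any analytic model that reproduces the densities measured so far.
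2. If $\Sigma_{\rm train}$ spans every regime in that model, stop.
3. Otherwise, measure any regime that is not spanned and add it to $\Sigma_{\rm train}$.

**Theorem 3.1.** *Let the true model be analytic.*

*i) If $\Sigma_{\rm train}$ spans $\sigma^\star$, then it identifies $\sigma^\star$. Whether it spans $\sigma^\star$ has the same answer in all analytic models that reproduce the training densities.*

*ii) Whatever choices are made, the adaptive design stops after at most $D$ experiments, or $D-1$ if $L^0=0$. Every regime in $\Sigma$ is then identified.*

*iii) If $\sigma^1,\dots,\sigma^t,\sigma^\star$ are drawn independently from any one distribution on $\Sigma$, then $\{\sigma^1,\dots,\sigma^t\}$ spans $\sigma^\star$ with probability at least $1-D/(t+1)$.*

Appendix A contains the proofs for this section. For binary interventions, part (ii) gives the following counts.

| Structure | Experiments that suffice |
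|---|---|
| Single-target, drift and noise unknown | $2m+3d$, which is $5d$ when $m=d$ |
| Single-target, noise known | $m+2d+1$ |
| Unknown targets, $b=b^0+\sum_i\sigma_ib^i$, noise known | $(d+1)(m+1)$ |
| Unknown targets, $b$ and the full matrix $a$ affine in $\sigma$ | $(d+1)\binom{m+2}{2}-1$ |

In the first row, $\beta=0$ contributes $d+1$ to $D$, and the multi-indices of orders one and two contribute $m+d$ each.

The set $\Sigma$ is arbitrary, so the design can respect limits on what a laboratory can run. For example, take Eq. (3) with $m=d$ and let $\Sigma$ contain the regimes with at most two active interventions. Then at most $5d$ of these regimes determine all $\binom d2$ double perturbations.

### 3.2 Lower Bounds

**Theorem 3.2.** *Let $\Sigma=\{0,1\}^d$.*

*i) (Linear growth is necessary.) For $m=d\ge5$, there is a linear Gaussian single-target model in which any set that identifies all regimes has at least $4d-1$ elements. If the noise is known, it has at least $2d$.*

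*ii) (Adaptivity is necessary.) Let $m=2d+2$. For every $\sigma^\star$ there are two linear Gaussian single-target models that have the same distribution in every regime except $\sigma^\star$. At $\sigma^\star$, the means of one coordinate $Y$ differ by an arbitrarily large amount.*

*iii) (Analyticity is necessary.) On $\mathbb T^{d+1}$ there are a structure with $D=O(d)$ and one smooth model in which no regime is identified by the other $2^d-1$.*

For Eq. (3) with $m=d\ge 5$, the worst-case number of experiments for analytic systems therefore lies between $4d-1$ and $5d$. For $m=2d+2$, a design fixed in advance needs all $2^d$ regimes, while $7d+4$ adaptive experiments suffice.

The example in (ii) has two further consequences. In one of its models, $Y$ is standard normal in every regime. In the other, $Y$ is standard normal except at $\sigma^\star$. If only $Y$ is recorded, then even an adaptive design needs all $2^d$ regimes.

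In the second model we also have $\partial_y\log p_\sigma=-y+c'\,\mathbb 1(\sigma=\sigma^\star)$ with $c'\neq0$. Its alternating sum over $\{0,1\}^d$ is nonzero. That sum would vanish under Eq. (1) if every factor omitted some intervention. Every IFM for this system therefore has a factor containing all $d$ interventions.

### 3.3 Verifying a Factor Model

When an IFM does hold, it gives explicit formulas. In [1], carrying a factorization from the training regimes to all of $\Sigma$ is an assumption. Under modular dynamics it can be proved. Say that a function of $\sigma$ has *order at most $r$* if it is a sum of functions that each depend on at most $r$ coordinates.

**Theorem 3.3.** *Let $\Sigma$ be a product of finite sets containing $0$. Consider a model, not necessarily analytic, in which $a$ and $b$ have orders at most $r_a$ and $r_b$ in $\sigma$. Suppose an IFM with positive factors and all $|F_k|\le r$ is correct in every regime with at most*

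$$\max(2r+r_a,\ r+r_b)$$

*active interventions. Then it is correct in every regime.*

For example, suppose binary interventions add arbitrary unknown vector fields to the drift and leave the noise unchanged. Write $p_0$, $p_i$ and $p_{ij}$ for the baseline, single and double regimes. If $p_{ij}\,p_0\propto p_i\,p_j$ for every pair, then

$$p_\sigma\propto p_0\prod_i(p_i/p_0)^{\sigma_i}\quad\text{for all }\sigma .$$

In such a system, an interaction of any order between interventions forces a pairwise interaction in the joint density.

## 4 Learning Algorithms

A rank cannot be read off from noisy data, and we have assumed no lower bound on singular values. The count in Theorem 3.1 nevertheless survives sampling error. Throughout this section $\varepsilon,\delta\in(0,1/2)$. The proofs are in Appendix B.

**Elimination.** Let $\mathcal X=\mathbb T^m$. Let $\mathcal M$ be a class of models with a given structure that contains the truth. Assume that in all its members $a$ and $b$ are bounded by $B$ in $C^3$, and $a\succeq I/B$.

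While two surviving members of $\mathcal M$ differ by more than $\varepsilon$ in $L^1$ at some regime, draw $n$ samples from that regime and form a histogram. Discard the members whose density is further than $\eta$ from the histogram in $L^1$. At the end, return the densities $\widehat p_\sigma$ of any survivor.

**Theorem 4.1.** *There are choices of $\eta$ and $n\le C\varepsilon^{-C}\log(1/\delta)$ such that, with probability at least $1-\delta$, elimination achieves $\max_{\sigma}\|\widehat p_\sigma-p_\sigma\|_1\le\varepsilon$ after*

*i) at most $C_0D/\varepsilon$ experiments;*

*ii) at most $D$ experiments, if the coefficients and densities of all members extend holomorphically to $\{\max_j|\operatorname{Im}z_j|<\rho\}$ and are bounded there by $B$.*

*Here $C_0$ depends only on $m$ and $B$. The constant $C$ depends on $m,B,D$ and, in (ii), on $\rho$.*

Part (i) shows that the obstruction in Theorem 3.2(iii) concerns exact identification. The exponent $C$ is large, however. The next result has polynomial dependence on all its parameters, under a stability assumption.

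**Online regression.** Let $\mathcal X=\mathbb R^m$, $a=I$ and $b_\theta(x;\sigma)=b^0(x;\sigma)+\Phi(x;\sigma)\theta$, where $\Phi(x;\sigma)$ is a linear map of norm at most $B$. The parameter lies in a closed convex subset $\Theta$ of a Hilbert space. The set $\Theta$ has diameter at most $R$ and contains the true value $\theta^*$. This covers mechanisms in reproducing kernel Hilbert spaces.

Assume that each $b_\theta$ has bounded derivatives of all positive orders and is contracting:

$$\langle b_\theta(x;\sigma)-b_\theta(x';\sigma),\,x-x'\rangle\le-|x-x'|^2/\tau .$$

Let $f_y:\mathbb R^m\to[0,1]$ be smooth and 1-Lipschitz, with bounded derivatives. Let $\mu_\theta(\sigma)$ be its stationary mean, and define

$$u_s(x):=\mathbb E_\theta[f_y(X_s)\mid X_0=x;\sigma],\qquad g_{\theta,\sigma}(x):=\Phi(x;\sigma)^*\int_0^\infty\nabla u_s(x)\,ds .$$

Both quantities can be computed by simulating the candidate $\theta$.

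Start from any $\theta_1\in\Theta$. In round $t$, a regime $\sigma^t$ is chosen, possibly depending on the past. We predict $\mu_{\theta_t}(\sigma^t)$, receive two independent snapshots $X,X'$ from that regime, and update

$$\theta_{t+1}=\operatorname{Proj}_\Theta\Big(\theta_t+\gamma\,\big(f_y(X)-\mu_{\theta_t}(\sigma^t)\big)\,g_{\theta_t,\sigma^t}(X')\Big). \tag{4}$$

If $X'$ were drawn from the fitted model, this would be stochastic gradient descent on a generally nonconvex loss. Drawing it from the data gives a global guarantee.

**Theorem 4.2.** *i) With $\gamma=R/(\tau B\sqrt T)$,*

$$\frac1T\sum_{t=1}^T\mathbb E\big(\mu_{\theta_t}(\sigma^t)-\mu(\sigma^t)\big)^2\le\frac{R\tau B}{\sqrt T}.$$

*ii) Let $\Theta\subset\mathbb R^N$ and $\kappa=1+R\tau B$. There is an adaptive design that, with probability at least $1-\delta$, estimates $\mu(\sigma)$ within $\varepsilon$ for all $\sigma$ simultaneously. It uses at most $T=O(N\log(N\kappa/\varepsilon))$ experiments, with $O(T\kappa^2\varepsilon^{-2}\log(T/\delta))$ samples each.*

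Neither bound involves density ratios between regimes or the size of $\Sigma$.

## 5 Related Work

Our question comes from [1]. Other approaches to joint interventions assume additive noise [5], additive outcome mechanisms [6], or sparse and low-rank outcome functions [7].

Interventions on stochastic differential equations are formalized in [8]. Stationary laws generally lack the conditional independencies of the drift graph [9]. Identification results for stationary diffusions have concentrated on recovering the drift. They cover linear systems on known graphs [10], generic linear systems under hard interventions [11], and low-rank linear or small-noise neural drifts under known shifts [12]. The closest nonparametric results are due to Schwank and Drton. They recover the drift from one density when the noise and the graph are known, and the graph is acyclic [13] or, under a concavity condition, has no 2-cycles [14]. Recovery of vector fields from finitely many measures is studied in [15]. Those results recover the mechanisms, often from fewer experiments. Ours predicts combinations of unknown interventions in every analytic system, including systems whose mechanisms cannot be recovered.

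Several of our techniques have precedents. Bal and Uhlmann [16] treat an elliptic equation as a pointwise linear constraint on its coefficients, under a full-rank condition that we do not need. Querying only inputs outside the current span is the standard "knows what it knows" algorithm for linear functions [17]. In our setting the input vectors are themselves unobserved, which is the reason for Theorem 3.1(i). The switch in Theorem 3.2(ii) balances a conservative coupling against a dissipative one, as in nonreciprocal devices [18]. Theorem 4.2 combines the generator form of Stein's method [19] with the GLM-tron analysis [20] and with the elimination argument for low Bellman rank [21].

## 6 Conclusion

In fully observed analytic diffusions, modular dynamics suffice for intervention generalization. Feedback can destroy every nontrivial factorization of the density and defeat every incomplete fixed design, yet linearly many adaptive experiments always suffice. Open problems include: *i)* closing the gap between $4d-1$ and $5d$; *ii)* selecting experiments efficiently; and *iii)* snapshots taken before stationarity.

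## Appendix A: Proofs of Identifiability and Lower Bounds

**Proof of Theorem 3.1.** Let a competing model have generators $L'_\sigma$ and mechanisms $c_k+h_k$. Since $L_\sigma^*p_\sigma=0$, the Leibniz rule gives

$$L_\sigma'^*p_\sigma=\sum_k\phi_k(\sigma)(-\partial)^{\alpha_k}(h_kp_\sigma)=\sum_\beta\Big[\sum_{k:\,\alpha_k\ge\beta}(-1)^{|\alpha_k|}\binom{\alpha_k}{\beta}\phi_k(\sigma)\,\partial^{\alpha_k-\beta}h_k\Big]\partial^\beta p_\sigma .$$

For fixed $x$, the bracket is an element of $V_\beta$. Expanding it in the chosen basis, we obtain

$$L_\sigma'^*p_\sigma(x)=\langle w(x),v_\sigma(x)\rangle, \tag{5}$$

where $w:\mathcal X\to\mathbb R^D$ does not depend on $\sigma$.

*Part (i).* Suppose the competitor reproduces the training densities. Then Eq. (5) vanishes for $\sigma\in\Sigma_{\rm train}$. If $\sigma^\star$ is spanned, then $L_{\sigma^\star}'^*p_{\sigma^\star}$ vanishes almost everywhere, and hence everywhere by continuity. By (F1), $p'_{\sigma^\star}=p_{\sigma^\star}$.

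Now let two analytic models agree on $\Sigma_{\rm train}$, and let $\sigma^\star$ be spanned in one of them. Apply the previous paragraph with that model as the truth. The two models then agree at $\sigma^\star$. Their feature vectors coincide on $\Sigma_{\rm train}\cup\{\sigma^\star\}$, so $\sigma^\star$ is spanned in the other model too.

*Part (ii).* For $\Lambda\subseteq\Sigma$, let $\operatorname{rk}\Lambda$ be the largest size of a minor of $(v_\sigma(x))_{\sigma\in\Lambda}$ that is not identically zero. By (F2) the minors are analytic, and a nonzero analytic function on the connected space $\mathcal X$ vanishes only on a null set. So the matrix has rank $\operatorname{rk}\Lambda$ at almost every $x$. In particular, adding a regime that is not spanned increases $\operatorname{rk}$.

By (i), step 3 always selects a regime that is not spanned in the true model. Hence there are at most $\operatorname{rk}\Sigma\le D$ experiments. When the design stops, (i) shows that all regimes are identified.

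If $L^0=0$, apply the Leibniz expansion to $L^*_\sigma$ itself. This gives $\langle w(x),v_\sigma(x)\rangle=0$ for all $\sigma$ and $x$. Here $w(x)\neq0$, because the second-order coefficients of $L^*_\sigma$ do not all vanish at $x$. Hence $\operatorname{rk}\Sigma\le D-1$.

*Part (iii).* Fix an $x$ at which the matrix of every $\Lambda\subseteq\Sigma$ has rank $\operatorname{rk}\Lambda$. Among $t+1$ vectors in $\mathbb R^D$, those outside the span of the other $t$ are linearly independent, so there are at most $D$ of them. By exchangeability, $v_{\sigma^\star}(x)$ is one of them with probability at most $D/(t+1)$. $\square$

**A Gaussian family.** Let $\Gamma$ be a positive diagonal matrix, let $S$ be skew-symmetric, and let $c\in\mathbb R^m$. Then

$$a=\Gamma,\quad b(x)=-(\Gamma-S)x+c\qquad\Longrightarrow\qquad p=\mathcal N\big((\Gamma-S)^{-1}c,\ I\big). \tag{6}$$

Indeed, the drift is stable, and the identity matrix solves the Lyapunov equation because $(\Gamma-S)+(\Gamma-S)^\top=2\Gamma$.

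**Proof of Theorem 3.2(i).** In Eq. (6), take $\Gamma=I$, $c=\sigma$ and $(Sx)_j=s(x_{j+1}-x_{j-1})$. Indices are modulo $d$, and $s>0$ is small. Then $p_\sigma=\mathcal N(z,I)$, where $z=z(\sigma)=G\sigma$ and $G=(I-S)^{-1}$. The pairs $(\phi_k,\alpha_k)$ range over $\{1,\sigma_j\}\times\{e_j,2e_j\}$ for $j=1,\dots,d$.

*Step 1: invisible perturbations.* Let $\nu$ be the standard normal density. For real polynomials $P_k$, set $h_k=\nu^{-1}P_k(\partial)(\nu^2)$. Each $h_k$ is a polynomial times $\nu$, so it is bounded and analytic. For small $\epsilon>0$, the mechanisms $c_k+\epsilon h_k$ define a model: the noise remains uniformly elliptic, and $|x|^2$ remains a Lyapunov function.

Since $p_\sigma=\nu\, e^{z\cdot x-|z|^2/2}$,

$$L_\sigma'^*p_\sigma=\epsilon\,e^{z\cdot x-|z|^2/2}\sum_k\phi_k(\sigma)(-\partial-z)^{\alpha_k}P_k(\partial)(\nu^2).$$

The Fourier transform of $\nu^2$ has no zeros. So this expression vanishes identically if and only if $P(\xi)=(P_k(\xi))_k$ is orthogonal, as a vector of polynomials in $\xi$, to the row

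$$\varrho_\sigma(\xi)=\big(\phi_k(\sigma)(-\xi-z(\sigma))^{\alpha_k}\big)_k .$$

Suppose $|\Sigma_{\rm train}|$ is smaller than the rank of all these rows over the field $\mathbb R(\xi)$. Then some $P$ is orthogonal to every training row but not to some $\varrho_{\sigma^\star}$. We may clear its denominators. By (F1), the resulting model agrees with the truth on $\Sigma_{\rm train}$ and differs at $\sigma^\star$. The rank over $\mathbb R(\xi)$ is at least the rank at $\xi=0$, so it suffices to bound the latter.

*Step 2: the rank at $\xi=0$.* A linear relation between the columns has the form

$$\sum_j\big(A_jz_j+B_jz_j^2+C_j\sigma_jz_j+E_j\sigma_jz_j^2\big)=0\quad\text{on }\{0,1\}^d .$$

After replacing higher powers of each $\sigma_i$ by $\sigma_i$, all coefficients of this polynomial must vanish. The coefficient of $\sigma_{j-1}\sigma_j\sigma_{j+1}$ gives

$$E_jG_{j,j-1}G_{j,j+1}+E_{j-1}G_{j-1,j}G_{j-1,j+1}+E_{j+1}G_{j+1,j}G_{j+1,j-1}=0 .$$

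As $G=I+S+O(s^2)$, the multiplier of $E_j$ is $-s^2+O(s^3)$ and the other two are $O(s^3)$. Choosing $j$ to maximize $|E_j|$ shows that $E=0$ for small $s$.

The quadratic form $Q=\sum_j(B_jz_j^2+C_j\sigma_jz_j)$ then has no cross terms in $\sigma$. So $Q=\sum_j\lambda_j\sigma_j^2$ on $\mathbb R^d$, for some numbers $\lambda_j$. Substituting $\sigma_j=z_j-sz_{j+1}+sz_{j-1}$ gives

$$\sum_j(B_j+C_j)z_j^2+s\sum_j(C_{j+1}-C_j)z_jz_{j+1}=\sum_j\lambda_j(z_j-sz_{j+1}+sz_{j-1})^2 .$$

Since $d\ge5$, the coefficient of $z_{j-1}z_{j+1}$ is zero on the left and $-2s^2\lambda_j$ on the right. Hence $Q=0$, all $C_j$ are equal, and $B=-C$. Finally, $A=0$ because $G$ is invertible.

The relations thus form a space of dimension at most one, and the rank is at least $4d-1$. With known noise, the $B$ and $E$ columns are absent. Then $C=-B=0$, and the rank is $2d$. $\square$

**Proof of Theorem 3.2(ii).** The variables are $Z_0,\dots,Z_d$, $R_1,\dots,R_d$ and $Y$. We use Eq. (6), with $c$ equal to $c_0\ne0$ at $Z_0$ and zero elsewhere. For $\lambda\in\{0,1\}$, let

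$$S_{R_i,Z_{i-1}}=S_{R_i,Z_i}=S_{Z_i,Z_{i-1}}=1\quad(1\le i\le d),\qquad S_{Y,Z_d}=\lambda .$$

The transposed entries have the opposite sign, and all others are zero. The diagonal of $\Gamma$ is $1$ except at $R_i$. There it equals $\gamma_i=2$ if $\sigma_i=\sigma_i^\star$, and $\gamma_i=1$ otherwise. Intervention $i$ therefore changes only the equation of $R_i$.

All covariances equal $I$. The means, written in lower case, are the unique solution of

$$\begin{aligned}
z_0&=c_0-z_1-r_1, & \gamma_ir_i&=z_{i-1}+z_i,\\
z_i&=z_{i-1}-r_i-z_{i+1}-r_{i+1}\quad(1\le i<d), &&\\
z_d&=z_{d-1}-r_d-\lambda y, & y&=\lambda z_d .
\end{aligned}$$

Let $\sigma\ne\sigma^\star$. Then $\gamma_i=1$ for some $i$, and so $z_{i-1}-r_i=-z_i$. The vector $u=(z_i,r_{i+1},z_{i+1},\dots,z_d,y)$ then solves the closed system $(\Gamma'+e_1e_1^\top-S')u=0$, where primes denote principal submatrices. Taking the inner product with $u$ gives $u=0$. Thus $z_d=y=0$, all terms containing $\lambda$ vanish, and the two models have the same mean.

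Let $\sigma=\sigma^\star$. If $\lambda=0$, then $y=0$. Suppose $\lambda=1$ and $y=0$, so that $z_d=0$. Now $z_{i-1}-r_i=(z_{i-1}-z_i)/2$ for every $i$. The equations for $z_d,z_{d-1},\dots,z_1$ give in turn $z_{i-1}=0$ and $r_i=0$. This contradicts $c_0\ne0$. So for $\lambda=1$ the mean $y$ is a nonzero multiple of $c_0$, and $c_0$ is arbitrary. $\square$

The same conclusion holds with known unit noise if each intervention may change two drift coordinates. Delete the $R_i$, and take $\Gamma=I$ and $S_{Z_i,Z_{i-1}}=\mathbb 1(\sigma_i=\sigma_i^\star)$. The same two arguments apply.

**Proof of Theorem 3.2(iii).** Use coordinates $x_0,\dots,x_d$. In the structure, all $b_j$, $a_{jj}$ and $a_{k-1,k}$ are unknown, and intervention $k$ changes only $b_k$ and $a_{k-1,k}$. Thus $D=O(d)$.

*Step 1: one cell.* Take small, strictly nested open cubes $Q_0\supset\dots\supset Q_{d+1}$ centered at the origin. Let $\chi_k\geq 0$ be a nonzero smooth function, even in each coordinate and compactly supported in $Q_k$. For $k\le d$, require $\chi_k=1$ on $Q_{k+1}$. For $k\le d$, set

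$$P_k=1+\sum_{j\le k}\epsilon_jx_j\chi_j .$$

The numbers $\epsilon_j>0$ are chosen successively, small enough that every $P_k$ is positive. The operator $\mathcal A_0u=\Delta u-\operatorname{div}(u\nabla\log P_0)$ annihilates $P_0$ and commutes with the reflection of each $x_j$, $j>0$.

For $k=1,\dots,d$ we construct

$$\mathcal A_k=\mathcal A_{k-1}+H_k,\qquad H_ku=\partial_k(h_k\,\partial_{k-1}u),$$

so that $\mathcal A_kP_k=0$ and $\mathcal A_k$ commutes with the reflection of each $x_j$, $j>k$.

By induction, $\mathcal A_{k-1}(x_k\chi_k)$ is odd in $x_k$, even in later coordinates, and compactly supported in $Q_k$. It therefore equals $\partial_kJ_k$, where $J_k$ is compactly supported in $Q_k$ and even in later coordinates. On $Q_k$ we have $\partial_{k-1}P_k=\epsilon_{k-1}+O(\epsilon_k)$. So for small $\epsilon_k$ the function

$$h_k:=-\epsilon_kJ_k/\partial_{k-1}P_k,$$

extended by zero, is smooth, is even in later coordinates, and satisfies $|h_k|\le1/4$. With this choice,

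$$\mathcal A_kP_k=\epsilon_k\partial_kJ_k+H_kP_k=0 .$$

For $j\le k-2$, the function $P_j$ does not depend on $x_{k-1}$ inside $Q_k$. Hence

$$H_kP_j=0\qquad(j\le k-2). \tag{7}$$

*Step 2: one cell per regime.* Place $2^d$ translated cells with disjoint closures in the torus, labeled by $\omega\in\{0,1\}^d$. Set $L^*_\sigma=\Delta$ outside the cells, and

$$L_\sigma^*=\mathcal A_0+\sum_{k=1}^d\mathbb 1(\sigma_k=\omega_k)\,H_k\quad\text{in cell }\omega .$$

Since $H_ku=\partial_k\partial_{k-1}(h_ku)-\partial_k(u\,\partial_{k-1}h_k)$, this is a Fokker–Planck operator with the stated structure. Its principal symbol is at least $\frac34|\xi|^2$.

Let $j$ be the length of the longest common prefix of $\sigma$ and $\omega$. In cell $\omega$, the operator is $\mathcal A_j$ plus some $H_k$ with $k\ge j+2$. By Eq. (7), it annihilates $P_j$. By (F1), $p_\sigma$ equals this $P_j$ in each cell and equals $1$ elsewhere. The total mass is one by oddness.

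*Step 3: the competitor.* Fix $\omega$. In cell $\omega$, add the operator $u\mapsto\partial_d(\chi_{d+1}\partial_du)$ in every regime. This preserves the structure and ellipticity. The added operator annihilates $P_j$ for $j<d$, and maps $P_d$ to $\epsilon_d\,\partial_d\chi_{d+1}\not\equiv0$. So the stationary density changes in regime $\omega$ and in no other. $\square$

**Proof of Theorem 3.3.** Let $\sigma^J$ be $\sigma$ with the entries outside $J$ set to zero. A function $F$ of order at most $k$ satisfies the inclusion–exclusion identity

$$F(\sigma)=\sum_{|I|\le k}\ \sum_{J\subseteq I}(-1)^{|I\setminus J|}F(\sigma^J). \tag{8}$$

Put $U_\sigma=\sum_k\log f_k(x_{S_k};\sigma_{F_k})$, which has order at most $r$. By Eq. (8) and the hypothesis, $U_\sigma$ is a constant plus a linear combination of true log-densities. It is therefore smooth in $x$. Direct differentiation gives

$$e^{-U_\sigma}L_\sigma^*e^{U_\sigma}=\sum_{i,j}\Big[a_{ij}\big(\partial_i\partial_jU_\sigma+\partial_iU_\sigma\,\partial_jU_\sigma\big)+2\,\partial_ia_{ij}\,\partial_jU_\sigma+\partial_i\partial_ja_{ij}\Big]-\sum_i\big[b_i\,\partial_iU_\sigma+\partial_ib_i\big].$$

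For fixed $x$, the right side has order at most $\max(2r+r_a,\,r+r_b)$ in $\sigma$. By hypothesis, it vanishes in all regimes with at most that many active interventions. By Eq. (8), it vanishes in all regimes. By (F1), $e^{U_\sigma}$ is a constant multiple of $p_\sigma$, and in particular it is normalizable. $\square$

## Appendix B: Proofs of the Learning Guarantees

**Lemma B.1.** *Let $f\not\equiv 0$ be $\mathbb Z^m$-periodic and holomorphic on $\{\max_j|\operatorname{Im}z_j|<3h\}$, with $|f|\le1$. Then $\int_{\mathbb T^m}\log|f|\ge K\log\max_{\mathbb T^m}|f|$, where $K>0$ depends only on $m$ and $h$.*

*Proof.* This is a standard estimate. The function $u=\log|f|\le0$ is plurisubharmonic, so $I(y)=\int_{\mathbb T^m}u(x+iy)\,dx$ is convex. For $y\in\{\pm h\}^m$ we get $I(y)\le\frac12I(0)+\frac12I(2y)\le\frac12I(0)$.

At a real point $x_0$, apply the Poisson inequality for the strip $|\operatorname{Im}z_j|<h$ in each variable. The periodized product kernel is bounded below by some $c(m,h)>0$. Since $u\le0$,

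$$u(x_0)\le c\sum_{y\in\{\pm h\}^m}I(y)\le c\,2^{m-1}I(0).$$

Maximizing over $x_0$ proves the claim. $\square$

**Proof of Theorem 4.1.**

*Step 1: uniform estimates.* The constants in this step depend only on $m$ and $B$. By the Harnack and Schauder estimates [22], all densities in the class are bounded in $C^{2,1/2}$. Hence, for any two members,

$$\|L_\sigma'^*p_\sigma\|_\infty\le B_1,\qquad \|L_\sigma'^*p_\sigma\|_\infty\le B_1\|p_\sigma-p'_\sigma\|_1^{\vartheta},\qquad\vartheta=\frac1{2m+5}. \tag{9}$$

For the second bound, put $f=p_\sigma-p_\sigma'$, so that $L_\sigma'^*p_\sigma=L_\sigma'^*f$. Mollifying at scale $h$ gives $\|f\|_{C^2}\lesssim h^{1/2}+h^{-m-2}\|f\|_1$, and we optimize over $h$.

The time-one transition densities are bounded below by a constant $1/\tau$ [23]. The adjoint semigroup therefore contracts mean-zero functions in $L^1$ by a factor $1-1/\tau$ per unit time. Since $p'_\sigma-p_\sigma=\int_0^\infty e^{sL_\sigma'^*}L_\sigma'^*p_\sigma\,ds$,

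$$\|p_\sigma-p'_\sigma\|_1\le\tau\,\|L_\sigma'^*p_\sigma\|_1. \tag{10}$$

*Step 2: a determinant.* Let $T=\lfloor4\tau B_1D/\varepsilon\rfloor$ in case (i), and $T=D$ in case (ii). The densities are uniformly Lipschitz. So with $n=O(\eta^{-m-2}\log((T+1)/\delta))$ and bins of width of order $\eta$, the first $T$ histograms all have $L^1$ error at most $\eta$ with probability at least $1-\delta$. On this event the truth survives the first $T$ experiments. It then suffices to rule out $T+1$ rounds of disagreement.

Suppose that these rounds occur. In round $t$, one of the two disagreeing survivors differs from the truth at $\sigma^t$ by more than $\varepsilon/2$. Call its generator $L^{(t)}$. By Eq. (5),

$$\mathcal R_{st}:=\big(L^{(t)}_{\sigma^s}\big)^*p_{\sigma^s}=\langle w_t,v_{\sigma^s}\rangle .$$

Hence the matrix $\mathcal R(x)$ has rank at most $D$ at every $x$.

By Eq. (10), $\|\mathcal R_{tt}\|_1>\varepsilon/(2\tau)$. For $s<t$, the survivor is within $2\eta$ of the truth at $\sigma^s$, so $|\mathcal R_{st}|\le B_1(2\eta)^\vartheta$ by Eq. (9).

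Expand the vanishing principal minor on any set $J$ of $D+1$ rounds. Every permutation other than the identity uses an entry with $s<t$. Therefore

$$\prod_{t\in J}|\mathcal R_{tt}(x)|\le(D+1)!\,B_1^{D+1}(2\eta)^\vartheta\quad\text{for all }x. \tag{11}$$

*Step 3: case (i).* Choose $\eta$ so that the right side of Eq. (11) is less than $(\varepsilon/4\tau)^{D+1}$. Then each $x$ belongs to at most $D$ of the sets $\{|\mathcal R_{tt}|>\varepsilon/4\tau\}$. Each of these sets has volume greater than $\varepsilon/(4\tau B_1)$. Thus $T+1<4\tau B_1D/\varepsilon$, a contradiction.

*Step 4: case (ii).* By Cauchy's estimates, each $\mathcal R_{tt}$ is holomorphic and bounded by a constant $B_2$ on the strip of half-width $\rho/2$. Lemma B.1 gives

$$\int_{\mathbb T^m}\log|\mathcal R_{tt}|\ge\log B_2+K\log\frac{\varepsilon}{2\tau B_2}.$$

Integrating the logarithm of Eq. (11) now yields $\eta^\vartheta\ge c\,\varepsilon^{K(D+1)}$, with $c>0$ independent of $\varepsilon$. Any smaller $\eta$ gives a contradiction.

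In both cases $1/\eta$ can be taken polynomial in $1/\varepsilon$, which gives the bound on $n$. $\square$

**Proof of Theorem 4.2.** Fix $\theta$ and $\sigma$. By contraction, two solutions driven by the same Brownian motion approach each other at rate $1/\tau$. Thus $|\nabla u_s|\le e^{-s/\tau}$, $\|g_{\theta,\sigma}\|\le\tau B$, and $u_s\to\mu_\theta(\sigma)$ pointwise.

Let $X$ have the true stationary law, which has finite moments. The function $u_s$ has bounded first and second derivatives, so $\mathbb E\,L_{\theta^*}u_s(X)=0$. Kolmogorov's backward equation then gives

$$\frac d{ds}\mathbb E\,u_s(X)=\mathbb E\,(L_\theta-L_{\theta^*})u_s(X)=\big\langle\theta-\theta^*,\ \mathbb E\,\Phi(X;\sigma)^*\nabla u_s(X)\big\rangle .$$

Integrating over $s\ge0$,

$$\mu(\sigma)-\mu_\theta(\sigma)=\langle\theta^*-\theta,\ \bar g_{\theta,\sigma}\rangle,\qquad\bar g_{\theta,\sigma}:=\mathbb E\,g_{\theta,\sigma}(X). \tag{12}$$

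*Part (i).* Let $e_t=\mu(\sigma^t)-\mu_{\theta_t}(\sigma^t)$. The vector multiplying $\gamma$ in Eq. (4) has norm at most $\tau B$. Since $X$ and $X'$ are independent, its conditional mean is $e_t\,\bar g_{\theta_t,\sigma^t}$. By Eq. (12), the inner product of this mean with $\theta^*-\theta_t$ is $e_t^2$. Projection onto $\Theta$ does not increase the distance to $\theta^*$, so

$$\mathbb E\|\theta_{t+1}-\theta^*\|^2\le\mathbb E\|\theta_t-\theta^*\|^2-2\gamma\,\mathbb Ee_t^2+\gamma^2\tau^2B^2 .$$

Summing gives $\sum_t\mathbb Ee_t^2\le R^2/(2\gamma)+T\gamma\tau^2B^2/2=R\tau B\sqrt T$.

*Part (ii).* Let $T$ be the least positive integer with $2^T>(1+16T^2\kappa^2/\varepsilon^2)^N$, and let $\eta=\varepsilon/(4\sqrt T)$. By Eq. (12), for any $\theta'$ and $\sigma$,

$$\langle\theta-\theta^*,\bar g_{\theta',\sigma}\rangle=\mathbb E\big[\langle\theta-\theta',g_{\theta',\sigma}(X)\rangle-f_y(X)+\mu_{\theta'}(\sigma)\big]. \tag{13}$$

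By Hoeffding's inequality in Hilbert space, $O(\kappa^2\eta^{-2}\log(T/\delta))$ samples estimate the right side within $\eta$, uniformly in $\theta\in\Theta$, with probability at least $1-\delta/(2T)$.

The design is as follows. While two surviving parameters have predictions more than $\varepsilon$ apart at some $\sigma$, sample from that regime. Estimate Eq. (13) with each of the two as $\theta'$. Discard every $\theta$ for which either estimate exceeds $\eta$ in absolute value. With probability at least $1-\delta$, all estimates in the first $T$ rounds are accurate, and $\theta^*$ survives them. If the design stops within these rounds, any survivor has the required accuracy.

Suppose that there are $T$ rounds of disagreement. In round $t$, let $\theta_t$ be a member of the pair whose error exceeds $\varepsilon/2$, and put $\bar g_t=\bar g_{\theta_t,\sigma^t}$. Then

$$|\langle\theta_t-\theta^*,\bar g_t\rangle|>\varepsilon/2,\qquad|\langle\theta_t-\theta^*,\bar g_s\rangle|\le2\eta\quad(s<t).$$

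Let $M_t=(\eta/R)^2I+\sum_{s<t}\bar g_s\bar g_s^\top$. We have $(\theta_t-\theta^*)^\top M_t(\theta_t-\theta^*)\le4T\eta^2=\varepsilon^2/4$. By Cauchy–Schwarz, $\bar g_t^\top M_t^{-1}\bar g_t>1$, so $\det M_{t+1}>2\det M_t$. Hence

$$2^T<\frac{\det M_{T+1}}{\det M_1}\le\Big(1+\frac{T\kappa^2}{\eta^2}\Big)^N=\Big(1+\frac{16T^2\kappa^2}{\varepsilon^2}\Big)^N,$$

which contradicts the choice of $T$. $\square$
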